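\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\sA}{\mathcal A}
\newcommand{\sP}{\mathcal P}
\newcommand{\sE}{\mathcal E}
\DeclareMathOperator{\supp}{supp}

\title{Gambling in rank-order contests with a common random initial law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Seel--Strack contest each agent stops a privately observed Brownian
motion, absorbed at zero, and is paid according to the rank of her stopped
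value. Feng and Hobson [\emph{Ann.\ Appl.\ Probab.} \textbf{26} (2016) 186--215]
showed that for two agents, whose starting values are independent draws from an
integrable law $\mu$, there is exactly one symmetric Nash equilibrium.

We allow any number $n\ge2$ of agents, any nonincreasing and nonconstant list
of prizes, and any common initial law $\mu$ on $[0,\infty)$, with no moment
condition. Assuming that a tie over unequal prizes is worth less than the best
of them, we prove that there is exactly one Nash equilibrium in target laws
among \emph{all} profiles, symmetric or not. In this equilibrium the agents use
the same law, which has the same mass at zero as $\mu$. The expected prize for
stopping at level $x>0$ is concave in $x$, and is affine wherever the embedding
constraint is slack. The equilibrium depends continuously on $\mu$ and on the
prizes. With three agents and unequal initial laws, even the equilibrium
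payoffs can fail to be unique.
\end{abstract}

\section{Introduction}

In the contest of Seel and Strack (2013), several agents each watch their own
Brownian motion and decide when to stop it. An agent whose process reaches zero
is bankrupt and must stop there. Nobody sees the processes or the decisions of
the others, and the highest stopped value wins. The model describes
competitions, such as those between fund managers, in which participants choose
how much risk to take and are paid for relative performance.

Feng and Hobson (2016) made the starting values private as well, by drawing
them independently from a law $\mu$. For two agents and an integrable $\mu$,
they proved that exactly one symmetric equilibrium exists. Its distribution
function is concave, and is affine wherever the convex order constraint is
slack. Their theorem does not cover three or more agents, and it does not
address asymmetric equilibria even when there are two.

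This paper treats $n\ge2$ agents who compete for prizes $r_1\ge\dots\ge r_n$,
with $r_1>r_n$. The starting values are independent, and their common law $\mu$
is any probability measure on $[0,\infty)$. We require of the tie rule that a
tie over unequal prizes is worth less than the best of them, and at least the
worst. There are two main results. Theorem~\ref{thm:char} says that every Nash
equilibrium is symmetric, and characterises the common law of the stopped
values. Theorem~\ref{thm:single} says that exactly one law meets the
characterisation, and that it varies continuously with $\mu$ and the prizes.
Thus the contest has a unique equilibrium. As in the earlier work, uniqueness
refers to the laws of the stopped values and not to the stopping rules.

Removing the moment condition has a concrete use. A contest driven by Brownian
motion with drift $-c<0$ reduces to the driftless one through the change of
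scale $x\mapsto e^{2cx}-1$ and a change of time; see Feng and Hobson (2015).
This map sends an exponential initial law with rate at most $2c$ to a law with
infinite mean.

When the starting value is a known constant, contests with many agents are well
understood. Seel and Strack (2013) found the unique equilibrium for a single
prize. For general prizes, existence and uniqueness are due to Fang and Noe
(2016), in an equivalent static game, and Nutz and Zhang (2022) carried them
over to the stopping game and studied the design of the prizes. Private
endowments appear in the static models of Wagman and Conitzer (2012), who have
a single prize, and of Fang and Noe (2022), who study selection contests with
equal prizes for the winners. Whitmeyer (2026) proves existence of symmetric
equilibria in a broad class of games in which agents choose distributions on a
compact interval, with an extension to majorisation constraints. Hwang, Kim and
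Boleslavsky (2019) study an advertising game in which firms choose
mean-preserving contractions of a prior, rather than spreads. Their symmetric
equilibrium has a structure that mirrors ours, with convexity in place of
concavity. We know of no earlier uniqueness theorem for the Seel--Strack
contest with a general initial law that allows more than two agents, or that
excludes asymmetric equilibria for general $n$.

Our existence proof adapts that of Feng and Hobson (2016): a greedy
construction for atomic initial laws, followed by a passage to the limit.
Working with put functions alone makes uniform integrability unnecessary. For
uniqueness we also borrow their idea of following the successive crossings of
two potential functions and showing that the crossings cannot die out. Two new
difficulties arise. First, a difference in expected prizes now equals a
difference in distribution functions times a factor which need not be monotone
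and may degenerate at either end of the support. Second, in a putative
asymmetric equilibrium the expected prize need not be concave, and an agent may
avoid whole intervals of values. Proposition~\ref{prop:arch} provides a
weighted quantity which is monotone along the crossings in spite of both
difficulties. Applied from right to left, it shows that two symmetric
equilibria coincide. Applied from left to right, it shows that any two agents
in an equilibrium use the same law.

Section~\ref{sec:model} sets up the contest, and Section~\ref{sec:main} gives
the main theorems and some examples. Section~\ref{sec:suff} describes best
responses and verifies the candidate equilibrium. The inequality for crossings
is proved in Section~\ref{sec:prelim}, existence in Section~\ref{sec:exist},
and uniqueness in Section~\ref{sec:unique}. The Appendix derives the necessary
conditions for an equilibrium.

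\section{The model}\label{sec:model}

Let $\sP$ be the set of all probability measures on $[0,\infty)$. For
$\nu\in\sP$ write $\bar\nu\in[0,\infty]$ for its mean, and set
\[
F_\nu(x)=\nu([0,x]),\qquad
P_\nu(x)=\int(x-y)^+\,\nu(dy)=\int_0^xF_\nu(y)\,dy,\qquad x\ge0 .
\]
Then $x-P_\nu(x)=\int(x\wedge y)\,\nu(dy)$ increases to $\bar\nu$ as
$x\to\infty$.

Fix $n\ge2$ and $\mu\in\sP$. Agent $i$ observes a Brownian motion $X^i$,
absorbed at zero, with $X^i_0\sim\mu$. She also has a private randomising
device. The processes and the devices are all independent. She chooses a
stopping time $\tau^i$ for her own information, no later than the absorption
time. The law of $X^i_{\tau^i}$ is her \emph{target law}.

\begin{lemma}\label{lem:rost}
A law $\nu\in\sP$ is a possible target law if and only if $P_\nu\ge P_\mu$ on
$[0,\infty)$.
\end{lemma}

\begin{proof}
Rost (1971) shows that a transient Markov process, started from a law with
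$\sigma$-finite potential, can be stopped with a prescribed distribution by a
randomised stopping time if and only if the potential of that distribution is
at most the potential of the initial law. Brownian motion killed at zero has
Green function $2(x\wedge y)$ on $(0,\infty)$. So the potential of the
restriction of $\nu$ to $(0,\infty)$ has the finite density $2(x-P_\nu(x))$,
and similarly for $\mu$. The killed mass is the mass at zero.
\end{proof}

\begin{definition}
A law $\nu\in\sP$ is \emph{admissible} if $P_\nu\ge P_\mu$.
\end{definition}

For integrable $\mu$ these are the weakly admissible laws of Feng and Hobson
(2016). Let $\nu$ be admissible. Comparing one-sided derivatives at a zero of
$P_\nu-P_\mu$ gives $F_\nu(0)\ge F_\mu(0)$ and, for $z>0$,
\begin{equation}\label{eq:fit}
P_\nu(z)=P_\mu(z)\quad\Longrightarrow\quad
F_\nu(z-)\le F_\mu(z-)\le F_\mu(z)\le F_\nu(z).
\end{equation}

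The agent with the $k$th highest stopped value receives $r_k$. The prizes are
nonincreasing and not all equal, so after an affine change we may assume
\[
1=r_1\ge r_2\ge\dots\ge r_n=0 .
\]
Agents who tie for the ranks $k,\dots,l$ each receive an amount $r_{k,l}$, with
$r_{k,k}=r_k$. We assume throughout that
\begin{equation}\label{eq:tie}
r_l\le r_{k,l}\le r_k,\qquad\text{and}\qquad r_{k,l}<r_k\ \text{ whenever }\ r_l<r_k .
\end{equation}
This covers ties broken uniformly at random. The model of Feng and Hobson
(2016) is the case $n=2$, $r_{1,2}=\theta\in[0,1)$.

Given target laws $\nu_1,\dots,\nu_n$, write $F_i=F_{\nu_i}$ and
$P_i=P_{\nu_i}$, and let $Y_j\sim\nu_j$ be independent. Let $A_i(x)$ be the
number of $j\ne i$ with $Y_j>x$, and $B_i(x)$ the number with $Y_j\ge x$. The
expected prize of agent $i$ if she stops at $x$ is
\[
u_i(x)=\E\bigl[r_{1+A_i(x),\,1+B_i(x)}\bigr].
\]

\begin{definition}
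Admissible laws $(\nu_1,\dots,\nu_n)$ form a \emph{Nash equilibrium} if
$\int u_i\,d\nu_i\ge\int u_i\,d\pi$ for every $i$ and every admissible $\pi$.
The equilibrium is \emph{symmetric} if $\nu_1=\dots=\nu_n$.
\end{definition}

The function $u_i$ is nondecreasing and tends to $1$ at infinity. With the
convention $u_i(0-)=0$, its one-sided limits are $u_i(x+)=\E[r_{1+A_i(x)}]$ and
$u_i(x-)=\E[r_{1+B_i(x)}]$. Hence \eqref{eq:tie} gives, for every $x\ge0$,
\begin{equation}\label{eq:T}
u_i(x)=u_i(x+)\quad\Longrightarrow\quad u_i(x-)=u_i(x+).
\end{equation}

We need three polynomials. Let $G(p_1,\dots,p_{n-1})=\E[r_{1+N}]$, where $N$ is
a sum of independent Bernoulli variables with means $1-p_1,\dots,1-p_{n-1}$.
Then $G$ is symmetric, and for $q,q'\in[0,1]$ and $p\in[0,1]^{n-2}$,
\begin{equation}\label{eq:G}
G(q,p)-G(q',p)=(q-q')\,\kappa(p),
\end{equation}
where
\begin{equation}\label{eq:kappa}
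\kappa(p)=\sum_{S\subseteq\{1,\dots,n-2\}}\bigl(r_{|S|+1}-r_{|S|+2}\bigr)
\prod_{m\in S}(1-p_m)\prod_{m\notin S}p_m .
\end{equation}
Every term is nonnegative, and $\kappa>0$ on $(0,1)^{n-2}$. (If $n=2$ then
$\kappa=1$.) So $G$ is nondecreasing in each variable, and
\[
g(q):=G(q,\dots,q)=\sum_{k=1}^n r_k\binom{n-1}{k-1}q^{n-k}(1-q)^{k-1}
\]
is an increasing homeomorphism of $[0,1]$. We have
$u_i(x+)=G((F_j(x))_{j\ne i})$ and, for $x>0$,
$u_i(x-)=G((F_j(x-))_{j\ne i})$. In particular, for $i\ne j$,
\begin{equation}\label{eq:pivot}
u_j(x+)-u_i(x+)=K_{ij}(x)\bigl(F_i(x)-F_j(x)\bigr),\qquad
K_{ij}(x):=\kappa\bigl((F_m(x))_{m\ne i,j}\bigr).
\end{equation}

The next theorem collects the regularity properties of an arbitrary
equilibrium. It is proved in the Appendix, using only the description of best
responses in Section~\ref{sec:suff}.

\begin{theorem}\label{thm:reg}
Suppose that $\mu\ne\delta_0$ and that $(\nu_1,\dots,\nu_n)$ is a Nash
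equilibrium. Let $b=\max_i\sup\supp\nu_i\le\infty$. Then $b>0$, and for all
$i\ne j$:
\begin{enumerate}
\item[\rm(i)] $u_i(x+)=1$ if and only if $x\ge b$;
\item[\rm(ii)] $P_i=P_\mu$ at arbitrarily large points, and on all of
$[b,\infty)$ if $b<\infty$; in particular $\bar\nu_i=\bar\mu$;
\item[\rm(iii)] on $(0,b)$, $K_{ij}$ is positive and $F_i$ is continuous.
\end{enumerate}
\end{theorem}

\section{Main results and examples}\label{sec:main}

\begin{definition}\label{def:A}
Let $\sA^*_\mu$ be the set of $\nu\in\sP$ such that:
\begin{enumerate}
\item[(i)] $P_\nu\ge P_\mu$ and $F_\nu(0)=F_\mu(0)$;
\item[(ii)] $g\circ F_\nu$ is concave on $[0,\infty)$;
\item[(iii)] $g\circ F_\nu$ is affine on every interval on which $P_\nu>P_\mu$.
\end{enumerate}
\end{definition}

By (ii), such a law has no atom in $(0,\infty)$. No condition on the mean is
imposed, because equality of means turns out to be a consequence.

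\begin{theorem}\label{thm:char}
Let $n\ge2$ and $\mu\in\sP$, let $1=r_1\ge\dots\ge r_n=0$, and let the tie rule
satisfy \eqref{eq:tie}. Then $(\nu_1,\dots,\nu_n)$ is a Nash equilibrium if and
only if $\nu_1=\dots=\nu_n\in\sA^*_\mu$.
\end{theorem}

\begin{theorem}\label{thm:single}
Under the same assumptions, $\sA^*_\mu$ has exactly one element. Hence the
contest has exactly one Nash equilibrium, and it is symmetric. For fixed $n$,
the equilibrium law is a continuous function of $(\mu,r_1,\dots,r_n)$, where
$\sP$ carries the topology of weak convergence.
\end{theorem}

When $n=2$ we have $g(q)=q$, and for integrable $\mu$ the equilibrium is the
one found by Feng and Hobson (2016, Theorems 3.1 and 3.2). If $\mu=\delta_0$,
then $\delta_0$ is the only admissible law and it belongs to $\sA^*_\mu$. So we
may assume $\mu\ne\delta_0$ in the proofs of necessity and uniqueness.

\begin{example}[Concentrated initial laws]
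Suppose $0<\bar\mu<\infty$ and let $\bar r=\int_0^1g=n^{-1}\sum_kr_k$. Let
$\nu$ be the law of $\bar\mu\,g(Z)/\bar r$, with $Z$ uniform on $[0,1]$. Then
$\bar\nu=\bar\mu$ and $g(F_\nu(x))=\min\{1,\bar rx/\bar\mu\}$. If
$P_\mu\le P_\nu$, then equality holds at $\bar\mu/\bar r$ and
$\nu\in\sA^*_\mu$. For a point mass $\mu$, this is the equilibrium of Fang and
Noe (2016) and Nutz and Zhang (2022).
\end{example}

\begin{example}[No gambling]
The equilibrium law is $\mu$ itself exactly when $g\circ F_\mu$ is concave.
With a single prize we have $g(q)=q^{n-1}$, and an instance with infinite mean
is $F_\mu(x)=(x/(1+x))^{1/(n-1)}$.
\end{example}

\begin{example}[Two atoms]
Let $n=3$ and $\mu=\frac34\delta_1+\frac14\delta_5$. For the prizes
$(1,\frac12,0)$ we have $g(q)=q$. The equilibrium law spreads mass $\frac34$
uniformly over $[0,2]$ and mass $\frac14$ uniformly over $[2,8]$. For the
prizes $(1,0,0)$ the equilibrium law is given by
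\[
F_\nu(x)^2=\tfrac3{16}x\ \text{ on }[0,3],\qquad
F_\nu(x)^2=\tfrac9{16}+\tfrac5{48}(x-3)\ \text{ on }[3,\tfrac{36}5].
\]
In both cases the two pieces have masses $\frac34,\frac14$ and barycentres
$1,5$, from which Definition~\ref{def:A} follows. For a constant starting
value, more unequal prizes make the equilibrium law larger in convex order
[Fang and Noe (2016), Nutz and Zhang (2022)]. Since $\frac{36}5<8$, this fails
for a random starting value.
\end{example}

\begin{example}[Unequal initial laws]
The assumption of a common initial law cannot be dropped. Take $n=3$ and a
single prize. Agent 1 starts at $\frac15$. Agents 2 and 3 start from the laws
on $[0,1]$ with distribution functions
\[
F_2(x)=x^{1/2}e^{(x-1)/10},\qquad F_3(x)=x^{1/2}e^{-(x-1)/10},
\]
and stop at once. Let $\psi$ be smooth with compact support in $(0,1)$, with
$\int\psi(x)\,dx=0$ and $\int x\psi(x)\,dx\ne0$. For small $|t|$, the function
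$F_1(x)=x^{1/4}+t\psi(x)$ is the distribution function of a law on $[0,1]$ with
mean $\frac15$. This law is optimal for agent 1, because $u_1(x)=x\wedge1$.

The functions $x^{3/4}e^{\pm x/10}$ have negative second derivative on $(0,1]$.
So for small $|t|$ both $u_2=F_1F_3$ and $u_3=F_1F_2$ are nondecreasing and
concave on $[0,\infty)$, and stopping at once is optimal for agents 2 and 3. We
obtain a continuum of equilibria. The payoff of agent 2 is
$\int_0^1F_1(x)(\frac12+\frac x{10})\,dx$, which varies with $t$.
\end{example}

\begin{remark}
The strict inequality in \eqref{eq:tie} cannot be dropped either. If $n=2$,
$r_{1,2}=1$ and $\mu=\delta_1$, then both $\delta_1$ and the uniform law on
$[0,2]$ give symmetric equilibria.
\end{remark}

\section{Sufficiency}\label{sec:suff}

We first describe the best responses to arbitrary laws of the rivals. The tool
is the classical solution of an optimal stopping problem by a concave majorant
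[Dynkin and Yushkevich (1969)]. The measure $\eta$ below plays the part of the
Lagrange multiplier in Feng and Hobson (2016).

Fix an agent and write $u$ for her function $u_i$. Let $U$ be the smallest
concave majorant of $x\mapsto u(x+)$ on $[0,\infty)$. It takes values in
$[0,1]$, is nondecreasing, tends to $1$, and is positive on $(0,\infty)$. For
each $y>0$, the function $x\mapsto\min\{1,u(y)+(1-u(y))x/y\}$ is a concave
majorant. It follows that $U$ is continuous on $[0,\infty)$ and that
\begin{equation}\label{eq:U}
U(0)=u(0+),\qquad\qquad U(x)=1\iff u(x+)=1 .
\end{equation}

\begin{lemma}\label{lem:br}
An admissible law $\nu$ maximises $\int u\,d\nu$ over admissible laws if and
only if:
\begin{enumerate}
\item[\rm(a)] $U$ is affine on every interval on which $P_\nu>P_\mu$;
\item[\rm(b)] $u=U$ holds $\nu$-almost everywhere on $(0,\infty)$;
\item[\rm(c)] $u(0)=u(0+)$ or $F_\nu(0)=F_\mu(0)$.
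\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta$ be the measure $-U''$ on $(0,\infty)$. Then
$1-U(x)=\int(z-x)^+\eta(dz)$, so $\int(1-U)\,d\pi=\int P_\pi\,d\eta$ for every
$\pi\in\sP$. Put $d=u(0+)-u(0)\ge0$ and $v=\int U\,d\mu-d\,F_\mu(0)$. For any
admissible $\nu$,
\[
v-\int u\,d\nu=\int(P_\nu-P_\mu)\,d\eta+\int_{(0,\infty)}(U-u)\,d\nu
+d\,\bigl(F_\nu(0)-F_\mu(0)\bigr).
\]
The three terms on the right are nonnegative, and they vanish exactly when (a),
(b) and (c) hold, respectively. It remains to show that payoffs arbitrarily
close to $v$ can be obtained.

Let $x>0$. The value $U(x)$ is the supremum of the averages of $u(\cdot+)$ over
laws with mean $x$ and at most two atoms. Approximate two atoms from the right
by rationals, or a single atom at $x$ by atoms at $0$ and at a rational just
above $x$. This gives
\[
U(x)=\sup\Bigl\{\frac{c-x}{c-a}\,u(a)+\frac{x-a}{c-a}\,u(c):\
a,c\in\mathbb Q,\ 0\le a<x<c\Bigr\}.
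\]
Given $\varepsilon>0$, let $(a(x),c(x))$ be the first pair in a fixed
enumeration that comes within $\varepsilon$ of this supremum. This choice is
measurable in $x$. On $\{X_0>0\}$, stop at the first exit from
$(a(X_0),c(X_0))$. The payoff is at least $v-\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:br}
Let $\nu$ be a maximiser.
\begin{enumerate}
\item[\rm(i)] $u(x+)=U(x)$ for every $x\in\{0\}\cup\supp\nu$.
\item[\rm(ii)] If $u$ is discontinuous at $x>0$, then
$\nu((x-\varepsilon,x])=0$ for some $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $u(\cdot+)$ is upper semicontinuous and lies below the continuous
function $U$, so the set where they agree is closed. This set contains $0$ by
\eqref{eq:U}, and so has full $\nu$-measure by (b). This proves (i).

For (ii), suppose $\nu((x-\varepsilon,x])>0$ for every $\varepsilon>0$. If
$\nu(\{x\})>0$, then $u(x)=U(x)\ge u(x+)$, and $u$ is continuous at $x$ by
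\eqref{eq:T}. Otherwise $u=U$ along a sequence increasing strictly to $x$. Then
$u(x-)=U(x)\ge u(x+)$, and again $u$ is continuous at $x$.
\end{proof}

\begin{proof}[Proof of the reverse implication of Theorem~\ref{thm:char}]
Let all the rivals use $\nu\in\sA^*_\mu$. Then $u(x+)=g(F_\nu(x))$ is concave,
so $U=g\circ F_\nu$. Since $\nu$ has no atom in $(0,\infty)$, we have $u=U$
there, which gives (b). Conditions (a) and (c) follow from parts (iii) and (i)
of Definition~\ref{def:A}. By Lemma~\ref{lem:br}, $\nu$ is a best response.
\end{proof}

\section{Preliminaries}\label{sec:prelim}

This section contains the inequality behind both uniqueness arguments. In the
applications, $\varphi$ is a difference of distribution functions, $W$ is a
difference of concave majorants, and $\alpha,\beta$ are consecutive crossings
of the put functions. When two symmetric equilibria are compared we shall have
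$\varphi=W/K$. When two agents in one equilibrium are compared, only the
following weaker relation is available.

\begin{definition}
Let $\varphi$ and $f$ be continuous on an interval. We say that $\varphi$
\emph{follows} $f$ if, for all $x\le y$ in the interval,
\begin{equation}\label{eq:follow}
\min\Bigl\{\varphi(x),\min_{[x,y]}f\Bigr\}\le\varphi(y)\le
\max\Bigl\{\varphi(x),\max_{[x,y]}f\Bigr\}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:arch}
Let $\alpha<\beta$, and let $\varphi,W,K,\Pi$ be continuous on
$[\alpha,\beta]$, with $K,\Pi>0$. Suppose that:
\begin{enumerate}
\item[\rm(i)] $\Pi$ and $\Pi/K$ are nondecreasing;
\item[\rm(ii)] $\varphi$ follows $W/K$, and $\int_\alpha^\beta\varphi(x)\,dx=0$;
\item[\rm(iii)] $W$ is concave, $W(\alpha)>0$ and $\varphi(\alpha)>0$.
\end{enumerate}
Define
\begin{equation}\label{eq:E}
\sE(x)=\Pi(x)\int_0^{|W(x)|}\min\Bigl\{|\varphi(x)|,\frac w{K(x)}\Bigr\}\,dw .
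\end{equation}
Then $\sE(\beta)\ge\sE(\alpha)>0$. The same conclusion holds if {\rm(iii)} is
satisfied by $(-\varphi,-W)$ in place of $(\varphi,W)$.
\end{proposition}

\begin{proof}
Conditions (i) and (ii) and the function $\sE$ are unaffected when $\varphi$
and $W$ both change sign, so it suffices to prove the first assertion.

Since $\varphi(\alpha)>0$ and $\int_\alpha^\beta\varphi=0$, the function
$\varphi$ is negative somewhere. By \eqref{eq:follow}, so is $W$. By concavity,
$W$ has a single zero $\gamma\in(\alpha,\beta)$. It is positive before
$\gamma$, and negative and decreasing after $\gamma$. Put
\[
\lambda_1=\frac{W(\alpha)}{\gamma-\alpha},\qquad
\lambda_2=\frac{|W(\beta)|}{\beta-\gamma},\qquad
\rho_1=\frac{\Pi(\gamma)}{\Pi(\alpha)}\ge1,\qquad
\rho_2=\frac{\Pi(\beta)}{\Pi(\gamma)}\ge1 .
\]
Concavity gives $0<\lambda_1\le\lambda_2$, and also
\[
W(x)\ge\lambda_1(\gamma-x)\ \text{ on }[\alpha,\gamma],\qquad
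|W(x)|\le\lambda_2(x-\gamma)\ \text{ on }[\gamma,\beta].
\]

Consider first $x\in[\alpha,\gamma]$. By (i), $K\le\rho_1K(\alpha)$ on this
interval. The lower bound in \eqref{eq:follow}, applied on $[\alpha,x]$, yields
\[
\varphi(x)\ge\frac1{\rho_1}\min\Bigl\{\varphi(\alpha),
\frac{\lambda_1(\gamma-x)}{K(\alpha)}\Bigr\}\ge0 .
\]
Integrating, with the substitution $w=\lambda_1(\gamma-x)$, we get
\begin{equation}\label{eq:left}
\int_\alpha^\gamma\varphi(x)\,dx\ge\frac{\sE(\alpha)}{\lambda_1\Pi(\gamma)} .
\end{equation}

Now consider $x\in[\gamma,\beta]$, and let $h=|W|/K$. By (i),
$1/K\le\rho_2/K(\beta)$ on this interval. Since $\varphi(\gamma)\ge0$, the
lower bound in \eqref{eq:follow}, applied on $[\gamma,x]$, yields
\begin{equation}\label{eq:one}
-\varphi(x)\le\max_{[\gamma,x]}h\le\rho_2\,\frac{\lambda_2(x-\gamma)}{K(\beta)} .
\end{equation}
The product $\Pi h=|W|\cdot\Pi/K$ is nondecreasing on $[\gamma,\beta]$, and
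therefore $\max_{[\gamma,x]}h\le\rho_2\min_{[x,\beta]}h$. If $\varphi(x)<0$,
the upper bound in \eqref{eq:follow} on $[x,\beta]$ and the first inequality in
\eqref{eq:one} give
\[
-\varphi(\beta)\ge\min\Bigl\{-\varphi(x),\min_{[x,\beta]}h\Bigr\}
\ge\frac{-\varphi(x)}{\rho_2}.
\]
Combining this with \eqref{eq:one}, we have for every $x\in[\gamma,\beta]$
\[
-\varphi(x)\le\rho_2\min\Bigl\{|\varphi(\beta)|,
\frac{\lambda_2(x-\gamma)}{K(\beta)}\Bigr\}.
\]
Integration gives
\begin{equation}\label{eq:right}
-\int_\gamma^\beta\varphi(x)\,dx\le\frac{\sE(\beta)}{\lambda_2\Pi(\gamma)} .
\end{equation}
The left-hand sides of \eqref{eq:left} and \eqref{eq:right} are equal by (ii).
Hence $\sE(\beta)\ge(\lambda_2/\lambda_1)\sE(\alpha)\ge\sE(\alpha)$. Finally,
$\sE(\alpha)>0$ by (iii).
\end{proof}

\begin{remark}\label{rem:bound}
In both applications $\Pi\le1$ and $|W|\le1$, so that $\sE\le|\varphi|$.
\end{remark}

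\section{Existence of a Nash equilibrium}\label{sec:exist}

\subsection{Atomic initial measure}

The following construction is that of Feng and Hobson (2016, Theorem 6.1), with
their parabolas replaced by integrals of $g^{-1}$. We set $g^{-1}(w)=1$ for
$w>1$.

\begin{theorem}\label{thm:atomic}
If $\mu\in\sP$ has finite support, then $\sA^*_\mu$ is nonempty.
\end{theorem}

\begin{proof}
We may assume $\mu\ne\delta_0$. We first describe one step of the construction.
It starts from a point $y\ge0$ with $p:=F_\mu(y)<1$. For $\lambda\ge0$ and
$x\ge y$, put
\[
F^\lambda(x)=g^{-1}\bigl(g(p)+\lambda(x-y)\bigr),\qquad
Q^\lambda(x)=P_\mu(y)+\int_y^xF^\lambda(z)\,dz .
\]
Call $\lambda$ \emph{feasible at $y$} if $Q^\lambda\ge P_\mu$ on $[y,\infty)$.
Choose $\varepsilon>0$ with $F_\mu=p$ on $[y,y+\varepsilon]$. The value
$1/\varepsilon$ is feasible, because $F^{1/\varepsilon}\ge F_\mu$. The value
$0$ is not, because $P_\mu$ eventually has slope $1>p$. The feasible set is
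closed, so it has a least element $\lambda>0$.

We claim that $Q^\lambda(y')=P_\mu(y')$ for some $y'>y$. If not, then
$Q^\lambda-P_\mu$ has a positive minimum on $[y+\varepsilon,T]$, where
$T=y+\varepsilon+2/\lambda$. For $\lambda'\in(\lambda/2,\lambda)$ close enough
to $\lambda$, we then have $Q^{\lambda'}\ge P_\mu$ on that interval. The
inequality also holds on $[y,y+\varepsilon]$, where $F^{\lambda'}\ge p$. It
extends to $[T,\infty)$, where $F^{\lambda'}=1$. This contradicts the
minimality of $\lambda$, and proves the claim.

Let $t=y+(1-g(p))/\lambda$ be the point at which $F^\lambda$ reaches $1$. On
$[t,\infty)$ the function $Q^\lambda-P_\mu$ is nonnegative and nondecreasing,
so we may take $y'\le t$. Then $g\circ F^\lambda$ is affine with slope
$\lambda$ on $[y,y']$. Comparing one-sided derivatives as in \eqref{eq:fit}
gives
\[
F_\mu(y')=F^\lambda(y')>p .
\]
If $F_\mu(y')<1$, then the curve with parameter $\lambda$ started at $y'$ is
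the continuation of $Q^\lambda$. So $\lambda$ is feasible at $y'$ as well.

Start from $y_0=0$ and repeat this step. Since $F_\mu$ takes finitely many
values, we obtain points $y_0<y_1<\dots<y_N$ with $F_\mu(y_N)=1$, and slopes
$\lambda_1\ge\dots\ge\lambda_N>0$. Let $F_\nu$ equal the function
$F^{\lambda_j}$ of the $j$th step on $[y_{j-1},y_j]$, and let $F_\nu=1$ on
$[y_N,\infty)$. Then $F_\nu(0)=F_\mu(0)$ and $P_\nu\ge P_\mu$, with equality at
each $y_j$ and on $[y_N,\infty)$. The function $g\circ F_\nu$ is continuous and
piecewise affine. Its slope is nonincreasing and changes only at the points
$y_j$. Hence $\nu\in\sA^*_\mu$.
\end{proof}

\subsection{General initial measure}

\begin{proposition}\label{prop:closed}
Fix $n$. Suppose that $\mu_m\to\mu$ weakly in $\sP$, and that the normalised
prize vectors $r^{(m)}$ converge to $r$. Let $\nu_m$ belong to $\sA^*_{\mu_m}$
for the prizes $r^{(m)}$. Then a subsequence of $(\nu_m)$ converges weakly to
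an element of $\sA^*_\mu$ for the prizes $r$.
\end{proposition}

\begin{proof}
The corresponding polynomials $g_m$ converge uniformly to $g$ on $[0,1]$. The
functions $U_m=g_m\circ F_{\nu_m}$ are concave and nondecreasing, with values
in $[0,1]$, so their slopes at $x$ are at most $1/x$. Along a subsequence they
converge locally uniformly on $(0,\infty)$ to a concave nondecreasing function
$U$. Set $U(0)=U(0+)$, $F=g^{-1}\circ U$ and $P(x)=\int_0^xF(z)\,dz$.

Then $F_{\nu_m}\to F$ on $(0,\infty)$. Moreover $P_{\nu_m}\to P$ and
$P_{\mu_m}\to P_\mu$, locally uniformly on $[0,\infty)$ because these functions
are $1$-Lipschitz. Thus $P\ge P_\mu$. Since $P_\mu(x)/x\to1$ as $x\to\infty$,
it follows that $F(x)\to1$. So $F$ is the distribution function of an
admissible law $\nu$, and $\nu_m\to\nu$ weakly.

Part (ii) of Definition~\ref{def:A} holds by construction. On a compact
interval where $P>P_\mu$, we have $P_{\nu_m}>P_{\mu_m}$ for large $m$. So $U_m$
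is affine there, and hence so is $U$. This gives part (iii).

It remains to exclude $F(0)>F_\mu(0)$. In that case choose $\varepsilon>0$ with
$F_\mu(\varepsilon)<F(0)$. Then $P>P_\mu$ on $(0,\varepsilon]$, so $U$ is
affine on $[0,\varepsilon]$. Let $z_m$ be the largest point of
$[0,\varepsilon]$ at which $P_{\nu_m}=P_{\mu_m}$. Then $z_m\to0$, and $U_m$ is
affine on $[z_m,\varepsilon]$. Since $U_m\to U$ at $\varepsilon/2$ and at
$\varepsilon$, it follows that $U_m(z_m)\to U(0)=g(F(0))$.

On the other hand $F_{\nu_m}(z_m)=F_{\mu_m}(z_m)$, by \eqref{eq:fit} if $z_m>0$
and by Definition~\ref{def:A}(i) if $z_m=0$. Therefore
\[
\limsup_mU_m(z_m)\le\limsup_mg_m\bigl(F_{\mu_m}(\varepsilon)\bigr)
\le g\bigl(F_\mu(\varepsilon)\bigr)<g(F(0)),
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:exist}
The set $\sA^*_\mu$ is nonempty for every $\mu\in\sP$.
\end{theorem}

\begin{proof}
Approximate $\mu$ weakly by laws with finite support, and apply
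Theorem~\ref{thm:atomic} and Proposition~\ref{prop:closed}.
\end{proof}

\section{Uniqueness of a Nash equilibrium}\label{sec:unique}

In this section $\mu\ne\delta_0$. If $R$ is a difference of two put functions,
we call a connected component of $\{R\ne0\}$ an \emph{arch}. An arch is
positive or negative according to the sign of $R$ on it. Let $\varphi$ be the
corresponding difference of distribution functions, so that
$R(x)=\int_0^x\varphi$. Every bounded positive arch contains points $x<y$ with
\begin{equation}\label{eq:xy}
\varphi(x)>0>\varphi(y),
\end{equation}
one on each side of a maximum point of $R$.

\subsection{Symmetric equilibria}

\begin{proposition}\label{prop:one}
The set $\sA^*_\mu$ has at most one element.
\end{proposition}

\begin{proof}
Suppose that $\nu$ and $\sigma$ are distinct elements, and put
\[
R=P_\nu-P_\sigma,\qquad\varphi=F_\nu-F_\sigma,\qquad
W=g\circ F_\nu-g\circ F_\sigma .
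\]
The functions $\varphi$ and $W$ are continuous on $[0,\infty)$, vanish at zero,
and have the same sign everywhere. On a positive arch $P_\nu>P_\mu$, so
$g\circ F_\nu$ is affine and $W$ is convex. On a negative arch
$P_\sigma>P_\mu$, and $W$ is concave. Both $\nu$ and $\sigma$ give equilibria
by Section~\ref{sec:suff}, so every arch is bounded by
Theorem~\ref{thm:reg}(ii).

Let $(\alpha,\beta)$ be a positive arch, and take $x<y$ as in \eqref{eq:xy}.
Then $W(x)>0>W(y)$, and convexity forces $W(\alpha)>0$. Hence
$\varphi(\alpha)>0$ and $\alpha>0$, and $\alpha$ is the right endpoint of a
negative arch. In addition,
\[
F_\sigma(\alpha)<F_\nu(\alpha)\le F_\nu(y)<F_\sigma(y)\le1 .
\]
The same argument applies to a negative arch, with $\nu$ and $\sigma$
interchanged. Starting from the left endpoint $x_1$ of any arch, we obtain an
infinite sequence $x_1>x_2>\dots>0$ such that each $(x_{m+1},x_m)$ is an arch.
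The values $\varphi(x_m)$ are nonzero and alternate in sign.

On $(0,x_1]$ both $F_\nu$ and $F_\sigma$ are less than $1$. They are also
positive there, because a nonnegative concave function on $[0,\infty)$ with
limit $1$ is positive on $(0,\infty)$. Changing the arguments of $G$ one at a
time and using \eqref{eq:G}, we find that $W=K\varphi$, where
\[
K=\sum_{j=0}^{n-2}\kappa\bigl(\underbrace{F_\nu,\dots,F_\nu}_{j},
\underbrace{F_\sigma,\dots,F_\sigma}_{n-2-j}\bigr)>0\qquad\text{on }(0,x_1].
\]
Let $\Pi=(1-F_\nu)^{n-2}(1-F_\sigma)^{n-2}$, which is positive and
nonincreasing on $(0,x_1]$. By \eqref{eq:kappa}, $K/\Pi$ is a nonnegative
combination of products of nonnegative powers of $F_\nu,F_\sigma$ and
nonpositive powers of $1-F_\nu,1-F_\sigma$. So $K/\Pi$ is nondecreasing.

It follows that the reflected functions
\[
t\mapsto-\varphi(-t),\qquad t\mapsto-W(-t),\qquad t\mapsto K(-t),\qquad
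t\mapsto\Pi(-t)
\]
satisfy the hypotheses of Proposition~\ref{prop:arch} on each interval
$[-x_m,-x_{m+1}]$. Indeed, if $(x_{m+1},x_m)$ is a positive arch, then $-W$ is
concave on it, and $-\varphi$ and $-W$ are positive at $x_m$. On a negative
arch all signs are reversed. With $\sE$ defined by \eqref{eq:E}, the
proposition and Remark~\ref{rem:bound} give
\[
|\varphi(x_m)|\ge\sE(x_m)\ge\sE(x_1)>0\qquad\text{for all }m .
\]
Since the signs alternate, this contradicts the continuity of $\varphi$ at
$\lim_mx_m$.
\end{proof}

\subsection{Asymmetric equilibria}

\begin{proposition}\label{prop:sym}
Every Nash equilibrium is symmetric.
\end{proposition}

\begin{proof}
Let $(\nu_1,\dots,\nu_n)$ be an equilibrium with, say, $\nu_1\ne\nu_2$. Let $b$
be as in Theorem~\ref{thm:reg}, and let $U_i$ be the concave majorant
associated with $u_i$ in Section~\ref{sec:suff}. Put
\[
R=P_1-P_2,\qquad\varphi=F_1-F_2,\qquad W=U_2-U_1,\qquad K=K_{12}.
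\]
By Theorem~\ref{thm:reg}(iii), $\varphi$ and $K$ are continuous on $(0,b)$, and
$K>0$ there. On a positive arch $P_1>P_\mu$, so $U_1$ is affine by
Lemma~\ref{lem:br}(a), and $W$ is concave. On a negative arch $P_2>P_\mu$, and
$W$ is convex. By Theorem~\ref{thm:reg}(ii), every arch is bounded and is
contained in $(0,b)$.

\medskip\noindent\emph{Step 1: $\varphi$ follows $W/K$ on $(0,b)$.}
Corollary~\ref{cor:br}(i) and \eqref{eq:pivot} give
\begin{equation}\label{eq:supp}
W\ge K\varphi\ \text{ on }\supp\nu_1,\qquad
W\le K\varphi\ \text{ on }\supp\nu_2 .
\end{equation}
Let $0<x<y<b$ and $M=\max\{\varphi(x),\max_{[x,y]}W/K\}$, and suppose that
$\varphi(y)>M$. Let $t$ be the last point of $[x,y]$ with $\varphi(t)\le M$. On
$(t,y]$ we have $\varphi>W/K$, so $\nu_1((t,y])=0$ by \eqref{eq:supp}. Then
$\varphi(y)\le\varphi(t)\le M$, a contradiction. This proves the upper bound in
\eqref{eq:follow}. Interchanging the two agents gives the lower bound.

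\medskip\noindent\emph{Step 2: if $(\alpha,\beta)$ is a positive arch, then
$\beta<b$, $W(\beta)<0$ and $\varphi(\beta)<0$.}
Take $x<y$ in the arch as in \eqref{eq:xy}. Since $F_1(x)>0$, there is a
largest point $c$ of $\supp\nu_1\cap[0,x]$. It may lie to the left of $\alpha$.
We have $F_1(c)=F_1(x)$, so $\varphi(c)\ge\varphi(x)>0$, and \eqref{eq:supp}
gives $W(c)\ge0$.

The function $P_1$ is affine on $[c,x]$. So $P_1-P_\mu$ is concave and
nonnegative there, and since it is positive at $x$, it is positive on $(c,x]$.
Thus $P_1>P_\mu$ on all of $(c,\beta)$, and $W$ is concave on $[c,\beta]$.

By Step 1 and \eqref{eq:xy}, $W(t)<0$ for some $t\in[x,y]$. As $W(c)\ge0$,
concavity gives $W<0$ on $[t,\beta]$. If $b<\infty$, then $U_1(b)=U_2(b)=1$ and
$W(b)=0$. Hence $\beta<b$ in all cases. The upper bound in \eqref{eq:follow} on
$[y,\beta]$ now gives $\varphi(\beta)<0$.

\medskip\noindent\emph{Step 3: the contradiction.}
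Step 2 also holds for negative arches, with the signs of $W$ and $\varphi$
reversed. So the right endpoint of any arch is the left endpoint of an arch of
the opposite sign. Starting from the right endpoint $x_1$ of any arch, we
obtain an infinite sequence $0<x_1<x_2<\dots<b$ such that each $(x_m,x_{m+1})$
is an arch. Both $\varphi(x_m)$ and $W(x_m)$ are nonzero and have the sign of
this arch, and these signs alternate.

Let $z=\lim_mx_m\le\infty$ and $J=\{j\ge3:F_j(z-)>0\}$. Choose $m_0$ such that
$F_j(x_{m_0})>0$ for all $j\in J$. On $[x_{m_0},z)$ the function
$\Pi=\prod_{j\in J}F_j$ is positive and nondecreasing, and $F_j=0$ for every
$j\ge3$ outside $J$. By \eqref{eq:kappa}, $K/\Pi$ is there a nonnegative
combination of products of the functions $(1-F_j)/F_j$, $j\in J$. So $K/\Pi$ is
nonincreasing.

Proposition~\ref{prop:arch} therefore applies on $[x_m,x_{m+1}]$ for every
$m\ge m_0$. With Remark~\ref{rem:bound}, it gives
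\[
|\varphi(x_m)|\ge\sE(x_m)\ge\sE(x_{m_0})>0\qquad\text{for all }m\ge m_0 .
\]
But $\varphi(x_m)$ alternates in sign and converges to $F_1(z-)-F_2(z-)$. This
is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Theorem~\ref{thm:exist} and Proposition~\ref{prop:one} show that $\sA^*_\mu$
has exactly one element. The assertion about equilibria then follows from
Theorem~\ref{thm:char}, whose proof is completed in the Appendix. If the
initial laws and the prizes converge, then by Proposition~\ref{prop:closed}
every subsequence of the equilibrium laws has a further subsequence converging
to the unique element of the limiting set $\sA^*_\mu$. This proves continuity.
\end{proof}

\section*{Appendix: Necessity of the conditions for a Nash equilibrium}

Here $\mu\ne\delta_0$, $(\nu_1,\dots,\nu_n)$ is a Nash equilibrium, and $U_i$
is the concave majorant associated with $u_i$. Let
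\[
k=\max\{m:r_m=1\},\qquad l=\max\{m:r_m>0\}.
\]
Then $1\le k\le l\le n-1$, $r_k>r_{k+1}$ and $r_l>r_{l+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $b_i=\sup\supp\nu_i$, and label the agents so that
$b=b_1\ge\dots\ge b_n$.

\medskip\noindent\emph{Step 1: each $b_i$ is positive.}
Suppose $\nu_i=\delta_0$. Then $P_i>P_\mu$ on $(0,\infty)$, so $U_i$ is affine
by Lemma~\ref{lem:br}(a). Being bounded, it is identically $1$, and
$u_i(0+)=1$ by \eqref{eq:U}. Since $F_i(0)>F_\mu(0)$, Lemma~\ref{lem:br}(c)
gives $u_i(0)=u_i(0+)$. Now \eqref{eq:T} gives $u_i(0+)=0$, a contradiction.

\medskip\noindent\emph{Step 2: proof of {\rm(i)} and {\rm(ii)}.}
We have $u_i(x+)=1$ exactly when at most $k-1$ of the rivals $j$ have $b_j>x$.
By \eqref{eq:U}, therefore, $U_i(x)=1$ if and only if $x\ge s_i$, where
\[
s_i=b_{k+1}\ \text{ for }i\le k,\qquad s_i=b_k\ \text{ for }i>k .
\]
Each $s_i$ is positive by Step 1. If $s_i<\infty$, then $U_i$ is not affine on
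any neighbourhood of $s_i$, so $P_i(s_i)=P_\mu(s_i)$ by Lemma~\ref{lem:br}(a).
If $s_i=\infty$, then $U_i$ is not affine on any half-line, so $P_i=P_\mu$ at
arbitrarily large points. In particular, if $b_{k+1}=\infty$, then (i) and the
assertion about put functions in (ii) hold.

Suppose that $s:=b_{k+1}<\infty$. We claim that $F_\mu(s)=1$. Assume not. On
$[s,\infty)$ the nonnegative function $P_{k+1}-P_\mu$ has right derivative
$1-F_\mu$, so it is positive on $(s,\infty)$. By the previous paragraph,
$s_{k+1}\le s$. Thus $b_k=s$, and $s_i=s$ for all $i$. Then \eqref{eq:fit}
gives
\[
F_i(s-)\le F_\mu(s-)<1\qquad\text{for all }i .
\]
So $\nu_{k+1}$ has an atom at $s$. Moreover, with positive probability all the
rivals of agent $k+1$ stop at or above $s$, so that
$u_{k+1}(s-)<1=u_{k+1}(s+)$. This contradicts Corollary~\ref{cor:br}(ii), and
the claim follows.

Applying \eqref{eq:fit} to agent 1 at $s_1=s$, we now get $F_1(s)=1$. Hence
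$b_1=\dots=b_{k+1}=b$, and $s_i=b$ for every $i$. This is (i). Also
$P_i(b)=P_\mu(b)$, and both functions have slope $1$ on $[b,\infty)$, so they
agree there. Whether or not $b$ is finite, letting $x\to\infty$ through points
where $x-P_i(x)=x-P_\mu(x)$ gives $\bar\nu_i=\bar\mu$. This completes (ii). We
record that in both cases at least $k+1$ agents have $b_i=b$.

\medskip\noindent\emph{Step 3: if $0<x\in\supp\nu_i$ and $u_i$ is continuous at
$x$, then for each $\varepsilon\in(0,x)$ some rival of $i$ has mass in
$(x-\varepsilon,x)$.}
Otherwise $u_i$ is constant on $(x-\varepsilon,x)$. By continuity and
Corollary~\ref{cor:br}(i), the constant is $U_i(x)$. So $U_i(y)=U_i(x)$ for
some $y<x$. Being concave and nondecreasing, $U_i$ is then constant on
$[y,\infty)$, and hence equal to $1$ there. Since $y<x\le b$, this
contradicts (i).

\medskip\noindent\emph{Step 4: for $x>0$, at most $l-1$ agents have $F_i(x)=0$.}
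Suppose that at least $l$ agents do. An agent $i$ with $F_i(x)>0$ then has
$u_i=0$ on $[0,x]$. Since $U_i>0$ on $(0,\infty)$, Lemma~\ref{lem:br}(b) gives
$\nu_i((0,x])=0$. So no agent has mass in $(0,x]$, and $\bigcup_i\supp\nu_i$
has a smallest positive point $z$.

Choose $i$ with $z\in\supp\nu_i$, taking an agent with an atom at $z$ if there
is one. If there is, then $u_i$ is continuous at $z$ by
Corollary~\ref{cor:br}(ii). If there is not, then $u_i$ is continuous at $z$
because no rival has an atom there. As no agent has mass in $(0,z)$, this
contradicts Step 3.

\medskip\noindent\emph{Step 5: proof of {\rm(iii)}.}
Fix $i\ne j$ and $x\in(0,b)$. We exhibit a set $S$ of agents other than $i,j$
whose term in the sum \eqref{eq:kappa} for $K_{ij}(x)$ is positive. Recall that
every $\nu_m$ has mean $\bar\mu$.

If $x<\bar\mu$, then $F_m(x)<1$ for all $m$. By Step 4 and since $l-1\le n-2$,
we can choose $S$ of size $l-1$ containing every $m\ne i,j$ with $F_m(x)=0$. If
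$x\ge\bar\mu$, then $F_m(x)>0$ for all $m$. By Step 2, we can choose $S$ of
size $k-1$ consisting of agents $m\ne i,j$ with $b_m=b$, and these have
$F_m(x)<1$. In either case $K_{ij}(x)>0$.

Finally, suppose that $\nu_i$ has an atom at $x\in(0,b)$. For every $j\ne i$,
\eqref{eq:G} and the monotonicity of $G$ give
\[
u_j(x+)-u_j(x-)\ge\nu_i(\{x\})\,K_{ij}(x)>0 .
\]
By Corollary~\ref{cor:br}(ii), there is an $\varepsilon\in(0,x)$ such that no
rival of $i$ has mass in $(x-\varepsilon,x]$. By the same corollary, $u_i$ is
continuous at $x$. This contradicts Step 3.
\end{proof}

\begin{proof}[Proof of the forward implication of Theorem~\ref{thm:char}]
By Proposition~\ref{prop:sym}, all agents use one admissible law $\nu$. Write
$u$ and $U$ for their common functions, so that $u(x+)=g(F_\nu(x))$.

By Theorem~\ref{thm:reg}(iii), $\nu$ has no atom in $(0,b)$. An atom at
$b<\infty$ would give $u(b-)=g(F_\nu(b-))<1=u(b+)$, contrary to
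Corollary~\ref{cor:br}(ii). So $F_\nu$ is continuous on $[0,\infty)$.

By Corollary~\ref{cor:br}(i), $g\circ F_\nu=U$ on $\{0\}\cup\supp\nu$, and both
functions equal $1$ on $[b,\infty)$. Any other point lies in an interval
$(a,c)$ which has no mass and whose endpoints belong to $\{0\}\cup\supp\nu$.
Then $F_\nu$ is constant on $[a,c]$, so $U(a)=U(c)$, and monotonicity gives
$U=g\circ F_\nu$ on $[a,c]$ as well. Thus $g\circ F_\nu=U$ everywhere. This
proves part (ii) of Definition~\ref{def:A}, and part (iii) follows from
Lemma~\ref{lem:br}(a).

If $F_\nu(0)>F_\mu(0)$, then $u(0+)=g(F_\nu(0))>0=u(0-)$. By \eqref{eq:T},
$u(0)<u(0+)$, which contradicts Lemma~\ref{lem:br}(c). Hence
$F_\nu(0)=F_\mu(0)$, and $\nu\in\sA^*_\mu$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item Dynkin, E. B. and Yushkevich, A. A. (1969). \emph{Markov Processes:
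Theorems and Problems}. Plenum Press, New York.
\item Fang, D. and Noe, T. (2016). Skewing the odds: Taking risks for
rank-based rewards. Working paper.
\item Fang, D. and Noe, T. (2022). Less competition, more meritocracy?
\emph{J. Labor Econ.} \textbf{40} 669--701.
\item Feng, H. and Hobson, D. (2015). Gambling in contests modelled with
diffusions. \emph{Decis. Econ. Finance} \textbf{38} 21--37.
\item Feng, H. and Hobson, D. (2016). Gambling in contests with random initial
law. \emph{Ann. Appl. Probab.} \textbf{26} 186--215.
\item Hwang, I., Kim, K. and Boleslavsky, R. (2019). Competitive advertising
and pricing. Working paper; later version in \emph{Rev. Econ. Stud.}
\item Nutz, M. and Zhang, Y. (2022). Reward design in risk-taking contests.
\emph{SIAM J. Financial Math.} \textbf{13} 129--146.
\item Rost, H. (1971). The stopping distributions of a Markov process.
\emph{Invent. Math.} \textbf{14} 1--16.
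\item Seel, C. and Strack, P. (2013). Gambling in contests.
\emph{J. Econom. Theory} \textbf{148} 2033--2048.
\item Wagman, L. and Conitzer, V. (2012). Choosing fair lotteries to defeat the
competition. \emph{Internat. J. Game Theory} \textbf{41} 91--129.
\item Whitmeyer, M. (2026). Distributional competition. Preprint,
arXiv:2601.22112.
\end{list}

\end{document}
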